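# Plurality Consensus in the Gossip Model: A Short Analysis of the Undecided-State Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synchronous *Undecided-State Dynamics* on the complete graph. Each of $n$ agents starts with one of $k$ colors, and the color classes have sizes $\bar c_1\ge\dots\ge\bar c_k$. Becchetti, Clementi, Natale, Pasquale and Silvestri showed that all agents adopt color 1 within $O(\mathsf{md}(\bar{\mathbf c})\log n)$ rounds, provided that $k=O((n/\log n)^{1/3})$ and $\bar c_1\ge(1+\alpha)\bar c_2$ for a constant $\alpha>0$. Here $\mathsf{md}(\bar{\mathbf c})=\sum_i(\bar c_i/\bar c_1)^2$ is the *monochromatic distance*.

We give a short, self-contained proof of this theorem. It compares all colors with a single scalar sequence, the product of the growth factors seen so far. Under the same bias assumption, the proof gives the stronger bound $O(\mathsf{md}(\bar{\mathbf c})+\log n)$, and it replaces the restriction on $k$ by $\bar c_1\ge K\sqrt{n\ln n}$ for a constant $K=K(\alpha)$. A few more lines give the lower bound $\Omega(\mathsf{md}(\bar{\mathbf c}))$ for every non-monochromatic start that meets this size condition, with or without bias. Both bounds hold with high probability.

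**Keywords.** Gossip Algorithms, Plurality Consensus, Undecided-State Dynamics, Supermartingales.

## 1 Introduction

In *Plurality Consensus*, each of $n$ anonymous agents initially holds a color in $[k]=\{1,\dots,k\}$, where $2\le k\le n$, and the agents must agree on the color that was most frequent at the start. We write $\bar{\mathbf c}=\langle\bar c_1,\dots,\bar c_k\rangle$ for the initial configuration, with $\bar c_1\ge\dots\ge\bar c_k$ and $\sum_i\bar c_i=n$.

The *Undecided-State Dynamics* [2, 10] addresses this task with one extra state. In each round, every agent looks at a uniformly random agent. A colored agent that sees a different color becomes undecided, and an undecided agent copies what it sees. Becchetti et al. [3] discovered that the convergence time is governed by the *monochromatic distance*

$$\mathsf{md}(\bar{\mathbf c})=\sum_{i=1}^k\left(\frac{\bar c_i}{\bar c_1}\right)^2 .$$

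Their main theorem is the following, where *w.h.p.* means with probability $1-n^{-\Omega(1)}$.

> **Theorem** ([3, Theorem 11]). If $k=O((n/\log n)^{1/3})$ and $\bar c_1\ge(1+\alpha)\bar c_2$ for a constant $\alpha>0$, then w.h.p. all agents hold color 1 after $O(\mathsf{md}(\bar{\mathbf c})\log n)$ rounds.

**Our Contributions.** We give a short proof of this theorem. Its only outside ingredients are the inequalities of Hoeffding and Ville, stated in the Appendix.

In one round, the expected size of any set of colors is multiplied by at most $g=m+2u$, where $m$ is the fraction of agents holding the most frequent color and $u$ is the undecided fraction. For the most frequent color the factor is exactly $g$. We therefore measure every color against the running product of these factors. One supermartingale lemma bounds the error of this comparison from the first round until color 1 holds $23/24$ of the agents. What remains is a deterministic argument about one sequence of numbers, followed by a short contraction argument.

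The proof yields more than the theorem above. For all large $n$, each of the following holds with probability at least $1-1/n$.

- If $\bar c_1\ge(1+\alpha)\bar c_2$ and $\bar c_1\ge K(\alpha)\sqrt{n\ln n}$, then all agents hold color 1 after $O(\mathsf{md}(\bar{\mathbf c})+\log n)$ rounds (Theorem 7).
- If $\bar{\mathbf c}$ is not monochromatic and $\bar c_1\ge K\sqrt{n\ln n}$ for a suitable absolute constant $K$, then consensus takes more than $\mathsf{md}(\bar{\mathbf c})/16$ rounds (Theorem 4).

Since $\bar c_1\ge n/k$, the size condition holds whenever $k\le K^{-1}\sqrt{n/\ln n}$. This covers the range of the theorem above, and also the range $k=O((n/\log n)^{1/6})$ of the $\Omega(\mathsf{md}(\bar{\mathbf c}))$ lower bound in [3]. We do not revisit the extension to expanders given in that paper.

**Motivations and comparison to previous works.** The upper bound in [3] rests on seven lemmas and a separate analysis of the last phase. It follows the plurality, the undecided agents, the ratios $c_i/c_1$ and their sum. The ratios incur a new Chernoff error in every round, and a list of four conditions is passed from each phase to the next. Our proof estimates no ratio between two color classes, gives the first round no separate analysis, and never shows that the undecided fraction approaches $1/2$.

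The closest later work is by Cooper, Mallmann-Trenn, Radzik, Shimizu and Shiraga [5], who bound the consensus time for every $k$ without assuming a bias. The case $k=2$ was settled earlier in [4]. For biased configurations, they prove a bound of $O(\log n/m)$ rounds once the decided fraction has stabilized and $m=\Omega(\log^2n/\sqrt n)$ [5, Lemma 2.1(IV)]. That proof combines the argument of [3] with a concentration framework based on Freedman's inequality.

In the population protocol model, Amir et al. [1] obtain $O(n\log n+nk)$ interactions under a constant multiplicative bias, for $k=O(\sqrt n/\log^2n)$. We are not aware of an earlier $O(\mathsf{md}(\bar{\mathbf c})+\log n)$ bound in the gossip model.

Several ingredients come from earlier work.

- The growth factor $g$, the identity behind Lemma 1 and the three-phase picture are due to [3]. So is the observation that after one round the colored agents number about $\mathsf{md}(\bar{\mathbf c})$ times the plurality. We derive what we use.
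- Dividing a population by the product of its mean growth factors is the classical martingale of branching processes. D'Archivio [6, Lemma 6.1] applies it to the gap between two opinions in 3-Majority.
- Combining an exponential supermartingale with Ville's inequality is the standard way to get time-uniform Chernoff bounds; see [9].
- The stopped first-moment argument in Lemma 6 is also standard; see, for example, [7, Lemma 9].

What we add is the use of one normalization for all colors and for their total. The bound on the total forces the normalizing sequence to grow, and this growth keeps the error of the same bound small.

## 2 Preliminaries

**The Undecided-State Dynamics.** In every round, each agent samples one of the $n$ agents, uniformly and independently. As in the transition formulas of [3] and in [5], an agent may sample itself. All agents then update simultaneously according to the table below, where $i\ne j$ are colors.

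| own state \ sampled state | undecided | $i$ | $j$ |
|---|---|---|---|
| **undecided** | undecided | $i$ | $j$ |
| **$i$** | $i$ | $i$ | undecided |

No agent is undecided at time $0$. Monochromatic configurations are absorbing.

### 2.1 Basic definitions and the forecast

**Basic notation.** After $t$ rounds, let $x_{i,t}$ be the fraction of agents with color $i$, and let $u_t$ be the undecided fraction. Put

$$s_t=\sum_i x_{i,t}=1-u_t,\qquad m_t=\max_i x_{i,t},\qquad g_t=m_t+2u_t\in(0,2].$$

Let $\Delta_t\ge0$ be the difference between the two largest of the $k$ numbers $x_{i,t}$. We write $\mathbf E_t$ for expectation given the first $t$ rounds. When only one round is involved, we drop $t$ and mark the next values with a prime. Throughout, $n$ is large enough in terms of the constants that have been fixed.

The state of a uniformly random agent and the state of its sample are independent draws from the current configuration. The outcome is color $i$ exactly when both are $i$, or when one is $i$ and the other is undecided. Hence

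$$\mathbf E[x_i']=x_i(x_i+2u)\le g\,x_i,\qquad\text{with equality if }x_i=m. \tag{1}$$

We abbreviate $M=\mathsf{md}(\bar{\mathbf c})$. Since $(\bar c_i/\bar c_1)^2\le\bar c_i/\bar c_1$,

$$1\le M\le n/\bar c_1. \tag{2}$$

The *size condition* with constant $K\ge1$ is

$$\bar c_1\ge K\sqrt{n\ln n}. \tag{3}$$

**The forecast.** Our reference sequence is

$$p_1=(\bar c_1/n)^2,\qquad p_{t+1}=g_t\,p_t\quad(t\ge1).$$

By (1), $p_1=\mathbf E[x_{1,1}]$. The value $p_t$ is determined by the first $t-1$ rounds, and we view it as a forecast of $x_{1,t}$.

## 3 Analysis of the Undecided-State Dynamics

### 3.1 The process in a nutshell

We start with an informal outline for the biased case. As long as $\sum_{j\le t}1/p_j$ is small compared with $n/\ln n$, color 1 stays close to $p_t$, every other color stays a constant factor below it, and $s_t\le2Mp_t$.

**First phase: *Recovery*.** While $p_t\le1/(8M)$, at least three quarters of the agents are undecided, so $g_t\ge3/2$. The forecast reaches order $1/M$ within $O(\log n)$ rounds.

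**Second phase: *The slow climb*.** The lead of color 1 gives $g_t\ge1+\Omega(p_t)$. So $1/p_t$, now of order at most $M$, drops by a constant in every round. This lasts $O(M)$ rounds.

**Third phase: *Clean-up*.** Once color 1 holds $23/24$ of the agents, a weighted count of the others contracts geometrically.

The first two phases contribute $O(1/p_1)$ and $O(M^2)$ to $\sum_j1/p_j$. By (2) and (3), both are small compared with $n/\ln n$, as required.

### 3.2 General bounds

The first lemma is a variant of the plurality drift lemma of [3]. Let $\delta=\sqrt{6\ln n/n}$.

**Lemma 1 (Drift).** *From any configuration, with probability at least $1-n^{-3}$,*

$$g'\ge1+\tfrac12\Delta(1-m)^2-\delta .$$

*Proof.* Fix a color $j$ with $x_j=m$. Put $z=\sum_{i\ne j}x_i$ and $\rho=\sum_{i\ne j}x_i^2$, so that $\rho\le(m-\Delta)z$. Then $g'\ge x_j'+2u'=1+u'-z'$. By (1) and $(m+u+z)^2=1$,

$$\mathbf E[z']=\rho+2uz,\qquad \mathbf E[u']=u^2+2mz+z^2-\rho .$$

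Using $\Delta\le1$ and $u\le1$, we get

$$\mathbf E[u'-z']\ge(u-z)^2+2\Delta z\ge\Delta\big((u-z)^2+2uz\big)=\Delta(u^2+z^2)\ge\tfrac12\Delta(1-m)^2 .$$

The quantity $x_j'+2u'$ is an average of $n$ independent variables with values in $[0,2]$. By Hoeffding's inequality, it falls more than $\delta$ below its mean with probability at most $e^{-n\delta^2/2}=n^{-3}$. $\square$

The second lemma is a Chernoff bound for a whole trajectory. Fix a constant $\varepsilon\in(0,1/12]$ and put $\eta=3\ln n/(\varepsilon n)$. Let $h=(h_t)_{t\ge1}$ be positive factors, with $h_t$ determined by the first $t$ rounds, and define

$$p_t^h=p_1h_1\cdots h_{t-1},\qquad \sigma_t^h=\eta\sum_{j=1}^t\frac1{p_j^h}.$$

Thus $p_t^g=p_t$, and we write $\sigma_t=\sigma_t^g$. The upper bound uses only $h=g$.

**Lemma 2 (Tracking).** *Fix $S\subseteq[k]$, and let $X_t=\sum_{i\in S}x_{i,t}$ and $r=\sum_{i\in S}(\bar c_i/\bar c_1)^2$. Each of the following holds with probability at least $1-n^{-3}$.*

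*(a) For every $t\ge1$ such that $\sigma_t^h<1$ and $\mathbf E_j[X_{j+1}]\le h_jX_j$ for all $1\le j<t$,*
$$X_t\le(r+\varepsilon)(1+\sigma_t^h)\,p_t^h .$$

*(b) For every $t\ge1$ such that $\sigma_t^h<1$ and $\mathbf E_j[X_{j+1}]\ge h_jX_j$ for all $1\le j<t$,*
$$X_t\ge(r-\varepsilon)(1-\sigma_t^h)\,p_t^h .$$

*Proof.* Read the upper signs for (a) and the lower signs for (b). Call $t$ *admissible* if it meets the stated conditions. This is determined by the first $t-1$ rounds, and if $t\ge2$ is admissible then so is $t-1$.

For admissible $t$, let $b_t=(1\pm\sigma_t^h)p_t^h>0$. Removing the last term of $\sigma_t^h$ gives

$$b_1\mp\eta=p_1,\qquad b_t\mp\eta=h_{t-1}b_{t-1}\quad(t\ge2). \tag{4}$$

Put $W_0=\exp(\pm n\eta r)$. For $t\ge1$, put $W_t=\exp(\pm n\eta X_t/b_t)$ if $t$ is admissible, and $W_t=0$ otherwise. We claim that $(W_t)$ is a supermartingale.

If $Y$ is a sum of independent Bernoulli variables with means $\pi_v$, and $\theta<1$, then

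$$\mathbf E[e^{\theta Y}]=\prod_v\big(1+\pi_v(e^\theta-1)\big)\le\exp\big((e^\theta-1)\mathbf E[Y]\big)\le\exp\Big(\frac{\theta}{1-\theta}\,\mathbf E[Y]\Big),$$

because $e^\theta\le1/(1-\theta)$. Given the first $t-1$ rounds, $nX_t$ is such a sum. For admissible $t$, take $\theta=\pm\eta/b_t$, which is less than $1$ by (4). Then

$$\mathbf E_{t-1}[W_t]\le\exp\Big(\pm n\eta\,\frac{\mathbf E_{t-1}[X_t]}{b_t\mp\eta}\Big)\le W_{t-1}.$$

For $t\ge2$, the last step follows from (4) and admissibility. For $t=1$, it follows from (4) and $\mathbf E[X_1]=rp_1$, which is (1) with $u_0=0$. This proves the claim.

By Ville's inequality, with probability at least $1-n^{-3}$ we have $W_t<n^3W_0=e^{n\eta\varepsilon}W_0$ for all $t$. For admissible $t$, this reads $\pm X_t/b_t<\pm r+\varepsilon$. $\square$

### 3.3 First phase: *Recovery*

We now show that the forecast recovers quickly and stays large, so that the error $\sigma_t$ stays small. No bias is needed here.

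**Lemma 3.** *Fix constants $\varepsilon\in(0,1/12]$ and $A\ge1$, and let $T=\lfloor A(M+\ln n)\rfloor$. Assume (3) with $K$ large enough in terms of $\varepsilon$ and $A$. With probability $1-O(n^{-2})$, the following hold for all $1\le t\le T$:*

$$g_t\ge1+\tfrac12\Delta_{t-1}(1-m_{t-1})^2-\delta\ge\tfrac12, \tag{5}$$

$$1/p_t\le\max\big\{(2/3)^{t-1}/p_1,\ 16M\big\}, \tag{6}$$

$$\sigma_t\le\varepsilon, \tag{7}$$

$$x_{i,t}\le\big((\bar c_i/\bar c_1)^2+3\varepsilon\big)\,p_t\quad\text{for all }i\in[k]. \tag{8}$$

*Proof.* By (2) and (3), $M^2\le1/p_1\le n/(K^2\ln n)$. In particular $M\le\sqrt n$ and $T\le n$.

Apply Lemma 1 to each of the first $T$ rounds, which gives (5). Apply Lemma 2(a) with $h=g$ to $S=[k]$ and to every singleton. Its condition on expectations always holds, by (1). The total failure probability is at most $(T+k+1)n^{-3}=O(n^{-2})$, and the rest of the proof is deterministic.

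If (6) holds up to a time $t\le T$, then so does (7). Indeed, for $K$ and $n$ large,

$$\sigma_t\le\eta\Big(\frac3{p_1}+16MT\Big)\le\eta\Big(\frac{3+16A}{p_1}+16A\sqrt n\ln n\Big)\le\frac{3(3+16A)}{\varepsilon K^2}+o(1)\le\varepsilon .$$

We prove (6) by induction. It is trivial for $t=1$. Suppose it holds up to time $t<T$. Then $\sigma_t\le\varepsilon$, so the bound for $S=[k]$ gives

$$s_t\le(M+\varepsilon)(1+\varepsilon)p_t\le2Mp_t .$$

- If $1/p_t\ge8M$, then $s_t\le1/4$. Hence $g_t\ge2u_t\ge3/2$ and $1/p_{t+1}\le(2/3)/p_t$.
- If $1/p_t<8M$, then $1/p_{t+1}\le2/p_t<16M$ by (5).

In both cases (6) holds at time $t+1$. Finally, (8) follows from (7) and the bounds for singletons, since $(r+\varepsilon)(1+\varepsilon)\le r+3\varepsilon$ for $r\le1$. $\square$

### 3.4 Second phase: *The slow climb*

We first show that this phase cannot be short. The upper bound does not depend on this result.

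**Theorem 4.** *There is an absolute constant $K$ such that the following holds for all large $n$. If $\bar c_1\ge K\sqrt{n\ln n}$, then with probability at least $1-1/n$,*

$$m_t\le4/\mathsf{md}(\bar{\mathbf c})\qquad\text{for all }1\le t\le\mathsf{md}(\bar{\mathbf c})/16 .$$

*On this event, if $\bar{\mathbf c}$ is not monochromatic, consensus takes more than $\mathsf{md}(\bar{\mathbf c})/16$ rounds.*

*Proof.* Both claims are trivial for $M<16$, so let $M\ge16$. Apply Lemma 3 with $\varepsilon=1/12$ and $A=1$, and Lemma 2(b) with $S=[k]$ and $h_t=(1-8/M)g_t$. Both conclusions hold with probability $1-O(n^{-2})$. For $t\le M/16$ we have $p_t^h=(1-8/M)^{t-1}p_t\ge p_t/2$, and hence $\sigma_t^h\le2\sigma_t\le1/6$.

Let $1\le t\le M/16$, and suppose that $m_j\le4/M$ for all $1\le j<t$. For these $j$, the bound $g_j\ge1/2$ gives $2u_j=g_j-m_j\ge h_j$. So $\mathbf E_j[s_{j+1}]\ge2u_js_j\ge h_js_j$ by (1). Lemma 2(b) now yields

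$$1\ge s_t\ge\Big(M-\frac1{12}\Big)\cdot\frac56\cdot\frac{p_t}2\ge\frac{Mp_t}3 .$$

By (8), $m_t\le\frac54p_t\le4/M$, which completes the induction. Since $4/M<1$, there is no consensus in these rounds. $\square$

With a bias, color 1 keeps its lead, and the lead pushes the forecast up.

**Lemma 5.** *For every constant $\alpha\in(0,1]$ there are constants $A$ and $K$ with the following property. If $\bar c_1\ge(1+\alpha)\bar c_2$ and (3) holds, then with probability $1-O(n^{-2})$ we have $x_{1,t}\ge23/24$ for some $t\le A(M+\ln n)$.*

*Proof.* Set $\varepsilon=\alpha/12$, $\kappa=\varepsilon/(2\cdot24^2)$ and $A=128/\kappa$. Take $K\ge80/\kappa$ large enough for Lemma 3. We work on the event, of probability $1-O(n^{-2})$, that the conclusions of Lemma 3 and of Lemma 2(b) with $S=\{1\}$ and $h=g$ both hold.

*Color 1 keeps its lead.* We show by induction that

$$x_{1,t}=m_t\quad\text{and}\quad\Delta_t\ge\varepsilon p_t\qquad(1\le t\le T). \tag{9}$$

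Suppose (9) holds at all times $1\le j<t$. Then $\mathbf E_j[x_{1,j+1}]=g_jx_{1,j}$ at those times, by (1). Lemma 2(b) and (7) give

$$x_{1,t}\ge(1-\varepsilon)^2p_t\ge(1-2\varepsilon)p_t .$$

For $i\ne1$ we have $(\bar c_i/\bar c_1)^2\le1/(1+\alpha)\le1-\alpha/2=1-6\varepsilon$, so (8) gives $x_{i,t}\le(1-3\varepsilon)p_t$. This proves (9).

*The reciprocal of the forecast drops linearly.* Suppose that $x_{1,t}<23/24$ for all $t\le T$. Let $t_0=\lceil3\ln n\rceil+1<T$. Since $1/p_1\le n$, (6) gives $p_t\ge1/(16M)$ for $t_0\le t\le T$. For these $t$, (2) and (3) give

$$\delta\le\frac{\sqrt6}{KM}\le\frac{\kappa}{32M}\le\frac{\kappa p_t}2 .$$

For $t_0\le t<T$, (5) and (9) therefore give $g_{t+1}-1\ge\kappa p_t-\delta\ge\kappa p_t/2$. Also $p_{t+2}\le4p_t$, because growth factors are at most $2$. Hence

$$\frac1{p_{t+1}}-\frac1{p_{t+2}}=\frac{g_{t+1}-1}{p_{t+2}}\ge\frac\kappa8 .$$

Summing over $t_0\le t<T$ gives $(T-t_0)\kappa/8\le1/p_{t_0+1}\le16M$, that is, $T\le AM+t_0$. This contradicts $T=\lfloor AM+A\ln n\rfloor$. $\square$

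### 3.5 Third phase: *Clean-up*

**Lemma 6.** *From any configuration with $x_1\ge23/24$, possibly with undecided agents, all agents hold color 1 after $L=\lceil8\ln n\rceil$ rounds with probability $1-O(n^{-2})$.*

*Proof.* Put $z=\sum_{i\ne1}x_i$, $y=1-x_1=u+z$ and $\psi=y+3z$. At the start, $\psi\le4y\le1/6$. By (1),

$$\mathbf E[y']=y^2+2x_1z\le y^2+2z,\qquad \mathbf E[z']\le z(z+2u)\le y^2 .$$

So whenever $\psi\le1/6$,

$$\mathbf E[\psi']\le4y^2+2z\le\tfrac23\psi\le\tfrac19 .$$

The quantity $\psi'$ is an average of $n$ independent variables with values in $[0,4]$. By Hoeffding's inequality, it then exceeds $1/6$ with probability $e^{-\Omega(n)}$.

Count time from the given configuration, and let $B_t$ be the event that $\psi_0,\dots,\psi_t\le1/6$. Since $B_{t+1}\subseteq B_t$, we have $\mathbf E[\psi_{t+1}\mathbf 1_{B_{t+1}}]\le\frac23\mathbf E[\psi_t\mathbf 1_{B_t}]$. Unless all agents hold color 1, $\psi\ge1/n$. Markov's inequality gives

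$$\mathbf P(\psi_L>0)\le n(2/3)^L+Le^{-\Omega(n)}=O(n^{-2}).\qquad\square$$

**Theorem 7.** *For every constant $\alpha>0$ there are constants $K$ and $C$ such that the following holds for all large $n$. Let $\bar{\mathbf c}$ be an initial configuration, with no undecided agents, such that*

$$\bar c_1\ge(1+\alpha)\bar c_2\qquad\text{and}\qquad\bar c_1\ge K\sqrt{n\ln n}.$$

*Then, with probability at least $1-1/n$, all agents hold color 1 within $C(\mathsf{md}(\bar{\mathbf c})+\ln n)$ rounds.*

*In particular, if $\bar c_1\ge(1+\alpha)\bar c_2$ and $k=O((n/\log n)^{1/3})$, then w.h.p. all agents hold color 1 within $O(\mathsf{md}(\bar{\mathbf c})\log n)$ rounds.*

*Proof.* We may assume $\alpha\le1$. Apply Lemma 5 and then, by the strong Markov property, apply Lemma 6 from the first round in which $x_{1,t}\ge23/24$. The total time is at most $A(M+\ln n)+\lceil8\ln n\rceil$, and the failure probability is $O(n^{-2})$.

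If $k=O((n/\log n)^{1/3})$, then $\bar c_1\ge n/k=\Omega(n^{2/3})$, so the size condition holds for large $n$. Since $M\ge1$, we also have $M+\ln n=O(M\log n)$. $\square$

**Remark.** The size condition in Theorem 7 is optimal up to its constant. Color 1 disappears in the first round with probability exactly $(1-\bar c_1/n)^{\bar c_1}$. If $\bar c_1=o(\sqrt{n\ln n})$, this probability is $n^{-o(1)}$, so color 1 does not win w.h.p.

## 4 Open Problems

Under the assumptions of Theorem 7, our two bounds show that the convergence time is w.h.p. $\Theta(\mathsf{md}(\bar{\mathbf c}))$ whenever $\mathsf{md}(\bar{\mathbf c})=\Omega(\log n)$. For smaller distances they leave an additive gap of order $\log n$.

We have also treated $\alpha$ as a constant. It would be interesting to know whether an equally short argument gives a bound in terms of $\mathsf{md}(\bar{\mathbf c})$ when the lead $\bar c_1-\bar c_2$ is only of order $\sqrt{n\log n}$.

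## References

[1] T. Amir, J. Aspnes, P. Berenbrink, F. Biermeier, C. Hahn, D. Kaaser, and J. Lazarsfeld. Fast convergence of $k$-opinion undecided state dynamics in the population protocol model. In *Proc. of ACM PODC*, 2023. arXiv:2302.12508.

[2] D. Angluin, J. Aspnes, and D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing*, 21(2):87–102, 2008.

[3] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and R. Silvestri. Plurality consensus in the gossip model. In *Proc. of ACM-SIAM SODA*, 2015. arXiv:1407.2565. Statement numbers refer to the arXiv version.

[4] A. Clementi, M. Ghaffari, L. Gualà, E. Natale, F. Pasquale, and G. Scornavacca. A tight analysis of the parallel undecided-state dynamics with two colors. In *Proc. of MFCS*, 2018. arXiv:1707.05135.

[5] C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu, and T. Shiraga. Undecided state dynamics with many opinions. In *Proc. of ACM PODC*, 2026. arXiv:2603.02636.

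[6] N. D'Archivio. Consensus time in 3-Majority and 2-Choices is determined by the maximum initial opinion density. arXiv:2606.11778, 2026.

[7] N. D'Archivio, G. Giakkoupis, F. Giroire, and E. Natale. Plurality consensus for $h$-Majority via first-repetition rules. arXiv:2611.16037, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020. arXiv:1808.03204.

[10] E. Perron, D. Vasudevan, and M. Vojnović. Using three states for binary consensus on complete graphs. In *Proc. of IEEE INFOCOM*, 2009.

## A Appendix

**Hoeffding's inequality** [8]. If $Y$ is the average of $n$ independent random variables with values in $[0,b]$, and $\lambda>0$, then each of $\mathbf P(Y\ge\mathbf E[Y]+\lambda)$ and $\mathbf P(Y\le\mathbf E[Y]-\lambda)$ is at most $\exp(-2n\lambda^2/b^2)$.

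**Ville's inequality** (see [9, Lemma 1]). If $(W_t)_{t\ge0}$ is a nonnegative supermartingale and $a>0$, then $\mathbf P(\exists t:\ W_t\ge a)\le\mathbf E[W_0]/a$.
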